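\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Example}
\newtheorem{pro}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Optimal Guarantees on Benefits of Influence When the Rival's Seeds Are Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximation algorithms for competitive influence maximization usually take the rival's seed set as input. We show that this input can be dropped at a constant loss when the budgets are comparable, and we determine the optimal constant. In the overall evaluations on benefits of influence (OEBI) problem, two cascades spread independently, and a user reached by both gives a reduced benefit. Assume that this benefit is nonnegative and that the rival's edge probabilities are at most ours. Let $k$ and $k_r$ be the two budgets. We compute in polynomial time one random seed set whose expected benefit, against every rival seed set, is at least $1-e^{-k/(k+k_r)}-\varepsilon$ times that of the best response to it. Unless $\mathrm{NP}=\mathrm{RP}$, this constant is optimal for every fixed ratio of budgets, even if we only ask to approximate the max-min value of the game. Neither assumption can be dropped. We also treat the classical model in which both cascades share one realization and a user adopts the product that arrives first, with ties going to the rival. There we determine the optimal fraction of the best response for every ratio of budgets, again unless $\mathrm{NP}=\mathrm{RP}$. It equals $1/e$ for equal budgets.
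\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ocial} platforms let a company advertise by recruiting a few users and relying on word of mouth. Kempe \textit{et al.} \cite{kkt} formalized this as influence maximization (IM): choose $k$ seeds so that the expected number of activated users is as large as possible. Under the independent cascade model (IC-model), the greedy algorithm achieves $1-1/e-\varepsilon$, and this is optimal unless $\mathrm{P}=\mathrm{NP}$ \cite{feige}.

A company is rarely alone in the network. In the classical competitive model, each user adopts the product that reaches her first \cite{bks,carnes}. Guo, Zhang, and Wu \cite{gzw} proposed a model in which both cascades can reach the same user. She is worth $p(u)$ if only our cascade reaches her, and $q(u)\le p(u)$ if both do. They called the resulting problem OEBI and gave a data-dependent guarantee for it.

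The algorithms for general networks in these papers need the rival's seed set. A promoter who moves first, or at the same time as the rival, does not have it. Such a promoter faces exponentially many objectives, one for each rival seed set, and their optimal values can differ by arbitrarily large factors. The following example shows why it has to randomize.

\begin{exmp}
Two companies can each sign one of two isolated users. A celebrity is worth $1000$ and an ordinary user is worth $1$. A user signed by both companies is worth nothing. Every fixed choice earns $0$ against some rival. A fair coin earns at least half as much as the best response, whatever the rival does.
\end{exmp}

We ask whether something like this coin exists, and can be computed, on every network. Let $k$ be our budget and $k_r$ the rival's. We prove the following.

\begin{enumerate}
\item Consider OEBI with $q\ge0$ and a rival whose edge probabilities are at most ours. One random seed set, computed in polynomial time, earns in expectation a fraction $1-e^{-k/(k+k_r)}-\varepsilon$ of the optimum for \emph{every} rival seed set (Theorem \ref{t:ind}). The constant is about $0.393$ for equal budgets and tends to $1-1/e$ as $k_r/k\to0$. The algorithm reads neither $q$ nor the rival's probabilities.
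\item For each fixed $k_r/k$, this constant is optimal unless $\mathrm{NP}=\mathrm{RP}$. This remains true if the benchmark is lowered to the max-min value of the game (Theorem \ref{t:hard1}). So the approximability of the randomized first-mover problem in this setting is settled. The max-min value itself is NP-hard to approximate within any factor (Theorem \ref{t:zero}).
\item In the first-arrival model with ties going to the rival, the optimal polynomial-time fraction of the best response is a constant $\rho^*(k_r/k)$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorems \ref{t:first} and \ref{t:hard2}). It is given by a variational formula, which we solve for $k_r\ge k$. In particular, $\rho^*(1)=1/e$.
\end{enumerate}

To our knowledge, these are the first constant-factor guarantees for a first mover on general networks in either model.

Our results do not cover negative $q$, which \cite{gzw} allows. In that case no positive fraction can be guaranteed against an unknown rival (Theorem \ref{t:need}). When $q\ge0$ and the rival is known, OEBI is a weighted IM problem, so the difficulty here comes entirely from not knowing the rival.

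For OEBI on a deterministic network there is a short argument. With $q=0$, our benefit is the marginal coverage of our seeds over the rival's, so it suffices to solve the coverage linear program for $k+k_r$ seeds and scale it down. This argument applies neither to independent random cascades nor to first arrival. For these we let a fractional adversary choose both the rival's seeds and the best response to them. We show that imitating both parts of this choice is a good reply, and we apply the minimax theorem.

\textbf{Organization:} Sec. II reviews earlier work, and Sec. III defines the problems. Sec. IV shows that the assumptions are needed. Sec. V gives the algorithms, Sec. VI proves the matching hardness results, and Sec. VII concludes.

\section{Related Works}
\textbf{Influence Maximization:} Borgs \textit{et al.} \cite{borgs} introduced reverse reachable sets (RR-sets), which turn IM into maximum coverage. The factor $1-1/e$ can also be obtained by rounding a linear program \cite{as}. Our algorithms use both ideas. Our reductions start from the hard coverage instances of Feige \cite{feige,flt}.

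\textbf{Competitive IM:} Bharathi \textit{et al.} \cite{bks} and Carnes \textit{et al.} \cite{carnes} gave $(1-1/e-\varepsilon)$-approximations for the player who moves last. For the player who moves first, there are hardness results \cite{kostka} and strategies for special graphs such as trees \cite{bks,jv}. Tsai \textit{et al.} \cite{tsai} computed mixed strategies for an influence blocking game with double oracle methods. Goyal and Kearns \cite{gk} bounded the inefficiency of equilibria.

\textbf{Robust Optimization:} He and Kempe \cite{hk} showed that a single seed set with a good ratio against several influence functions is hard to find. Randomized solutions can be approximated when the objectives are listed explicitly \cite{clss}, or when the adversary's best response can be computed \cite{wilder}. Neither condition holds here. These methods also compare with the best robust solution, whereas we compare with the optimum of each objective separately. Wang and Wang \cite{ww} relaxed an NP-hard follower's problem in a coverage interdiction game.

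We borrow two further ideas. Answering an adversary with a copy of its own strategy, and then applying minimax, is the method used for stable lotteries by Cheng \textit{et al.} \cite{cjmw}. Solving satisfiability by repeatedly discarding one of several prefixes comes from work on membership comparable sets \cite{ogihara}.

\section{Problem Formulation}
\subsection{Diffusion Model and Realization}
Let $G=(V,E)$ be a directed graph with $n$ nodes. An IC-model assigns a probability to each edge. A realization $g$ keeps each edge independently with its probability. We write $d_g(S,u)$ for the number of edges on a shortest path from $S$ to $u$ in $g$, with value $\infty$ if there is none. The RR-set of $u$ in $g$ is the set of nodes that have a path to $u$, including $u$ itself.

Our cascade follows an IC-model $\Omega^p$, and the rival's follows an IC-model $\Omega^r$. Let $x_u(S)$ be the probability that $S$ reaches $u$ under $\Omega^p$. Let $y_u(T)$ be the probability that $T$ reaches $u$ under $\Omega^r$. All input numbers are rational, and $1\le k,k_r\le n$.

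For $z\in\mathbb{R}^V$ and $R\subseteq V$, put $z(R)=\sum_{v\in R}z_v$. Throughout the paper,
\begin{equation}
h=\frac{k_r}{k},\qquad \lambda=\frac{k}{k+k_r},\qquad \phi(t)=1-e^{-t}.
\end{equation}
On $[0,\infty)$, the function $\phi$ is increasing, concave, and $1$-Lipschitz.

\subsection{Problem Definition}
In the \emph{independent model} of \cite{gzw}, the two cascades use independent realizations. If we seed $S$ and the rival seeds $T$, our expected overall benefit is
\begin{equation}\label{e:f}
f(S,T)=\sum_{u\in V}x_u(S)\big[p(u)-(p(u)-q(u))\,y_u(T)\big].
\end{equation}
Unless stated otherwise, we make two assumptions.
\begin{itemize}
\item[(A1)] $0\le q(u)\le p(u)$ for every user $u$.
\item[(A2)] On every edge, the probability in $\Omega^r$ is at most the probability in $\Omega^p$.
\end{itemize}
By the usual coupling, (A2) gives $y_u(T)\le x_u(T)$ for all $u$ and $T$.

In the \emph{first-arrival model}, both cascades use one realization $g\sim\Omega^p$, and ties go to the rival. With weights $p\ge0$,
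\begin{equation}
f(S,T)=\sum_{u\in V}p(u)\Pr[d_g(S,u)<d_g(T,u)].
\end{equation}

In either model, let $\OPT(T)=\max_{|S|\le k}f(S,T)$. In the independent model, this is the optimum of OEBI for the known rival $T$.

\begin{pro}[Oblivious seeding]
Without seeing $T$, output a random set $X$ with $|X|\le k$ such that $\E f(X,T)\ge\rho\cdot\OPT(T)$ for every $T$ with $|T|\le k_r$. An algorithm that does so is called $\rho$-oblivious.
\end{pro}

A first mover may be content with less. The max-min value of the game is
\begin{equation}
\val=\max_{\mathcal D}\min_{|T|\le k_r}\E_{S\sim\mathcal D}f(S,T),
\end{equation}
where $\mathcal D$ ranges over distributions on sets of at most $k$ nodes.

\begin{pro}[Secure seeding]
Output a random set $X$ with $|X|\le k$ such that $\E f(X,T)\ge\rho\cdot\val$ for every $T$ with $|T|\le k_r$. An algorithm that does so is called $\rho$-secure.
\end{pro}

In both problems the rival may know the distribution of $X$, but not its outcome. Since $\val\le\OPT(T)$ for every $T$, a $\rho$-oblivious algorithm is also $\rho$-secure.

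\section{Further Discussions about the Problems}
This section concerns the independent model. We first show that the dependence on the budgets, the use of randomness, and both assumptions are necessary.

\begin{thm}\label{t:need}
The following limits hold for $\rho$-oblivious algorithms, regardless of running time.
\begin{itemize}
\item[(a)] Under (A1) and (A2), $\rho\le k/(k+k_r)$.
\item[(b)] No deterministic algorithm has $\rho>0$.
\item[(c)] If $q$ may be negative, no algorithm has $\rho>0$.
\item[(d)] Without (A2), $\rho\le2/n$ on some $n$-node networks.
\end{itemize}
Parts (b)--(d) hold already for $k=k_r=1$.
\end{thm}
\begin{proof}
(a) Take $k_r$ heavy users of weight $M$ and $k$ light users of weight $1$, with no edges and $q=0$. If $T$ is the set of heavy users, then $X$ must contain $\rho k$ light users in expectation. If $T$ omits one heavy user $v$, then $\Pr[v\in X]\ge\rho-k/M$. Hence $k\ge\rho k+k_r(\rho-k/M)$. Let $M\to\infty$.

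(b) This is Example 1.

(c) Take one user with $p=1$ and $q=-1$. The case $T=\emptyset$ forces us to seed her with positive probability. Our expected benefit is then negative when the rival seeds her, while $\OPT(T)=0$.

(d) Take $m$ hubs of weight $0$ and $m$ leaves of weight $1$, with $q=0$. Hub $i$ has an edge to every leaf except leaf $i$. Each edge has probability $1$ for the rival and $1/m$ for us. If the rival seeds hub $i$, only leaf $i$ has value, and $\OPT(T)=1$. Any single seed of ours reaches at most one leaf in expectation. So some leaf is reached with probability at most $1/m=2/n$.
\end{proof}

The next fact means that a secure algorithm cannot work by estimating the value that it secures.

\begin{thm}\label{t:zero}
It is NP-hard to decide whether $\val=0$, even if $q=0$ and all edge probabilities are $1$.
\end{thm}
\begin{proof}
Take a set cover instance in which every element lies in some set. Give each set a node of weight $0$, with edges to its elements, which have weight $1$. If $k_r$ sets cover all elements, then $\val=0$. Otherwise no $k_r$ nodes reach all elements, and seeding a uniformly random element shows that $\val>0$.
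\end{proof}

\section{Algorithm Design}
Both models use Algorithm \ref{a:main}. It computes a vector in
\begin{equation}
\Delta=\{z\in\mathbb{R}_{\ge0}^V: z(V)\le k\}
\end{equation}
and then draws the seeds independently.

\begin{algorithm}[t]
\caption{ObliviousSeeding}\label{a:main}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\REQUIRE $G$, $\Omega^p$, weights $p$, budgets $k,k_r$, and $\varepsilon\in(0,1)$
\STATE $\delta\leftarrow\varepsilon/(12n)$, $N\leftarrow\lceil\delta^{-2}(n+\ln(2n/\delta))\rceil$
\STATE For each user, sample $N$ independent realizations of $\Omega^p$
\STATE Build the polytope $\mathcal P$ of Sec. V-B or Sec. V-C
\STATE Compute $z\in\Delta$ by Lemma \ref{l:solve}
\STATE Make $k$ independent draws, each giving node $v$ with probability $z_v/k$ and nothing with probability $1-z(V)/k$
\RETURN the set $X$ of drawn nodes
\end{algorithmic}
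\end{algorithm}

\subsection{The Minimax Procedure}
A \emph{relaxation} consists of sets $R_1,\dots,R_M\subseteq V$, a nonempty polytope $\mathcal P$ given by a list of rational inequalities, and rational linear functions $w_1,\dots,w_M,B$ that are nonnegative on $\mathcal P$. We put $C=\sum_iw_i$.

A point $\xi\in\mathcal P$ describes a fractional rival together with a fractional best response. The number $w_i(\xi)$ is the reward for hitting $R_i$, and $B(\xi)$ is the value of the best response. Define
\begin{equation}
F(z,\xi)=\sum_{i=1}^Mw_i(\xi)\,\phi(z(R_i)).
\end{equation}
For $\rho\in[0,1]$, the relaxation is \emph{$\rho$-answerable} if for every $\xi\in\mathcal P$ there is a $z\in\Delta$ with $F(z,\xi)\ge\rho B(\xi)-\delta C(\xi)$.

\begin{lem}\label{l:solve}
Given a $\rho$-answerable relaxation, but not $\rho$, we can compute $z\in\Delta$ such that
\begin{equation}\label{e:solve}
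F(z,\xi)\ge(\rho-\delta)B(\xi)-3\delta C(\xi)\quad\text{for all }\xi\in\mathcal P.
\end{equation}
The time is polynomial in the input size and $1/\delta$.
\end{lem}
\begin{proof}
The function $F-\rho B+\delta C$ is continuous, concave in $z$, and linear in $\xi$. Both domains are compact and convex. By the minimax theorem \cite{sion}, a single $z^*\in\Delta$ makes it nonnegative on all of $\mathcal P$.

Let $\psi$ be a minimum of $O(k/\delta)$ rational affine functions with $|\psi-\phi|\le\delta$ on $[0,k]$. Rounded tangents of $\phi$ give such a function. For a number $r$, consider the following linear system in $z\in\Delta$ and $\theta\in[-1,2]^M$:
\begin{align*}
&\theta_i\le\psi(z(R_i))&&\text{for all }i,\\
&\textstyle\sum_iw_i(\xi)\theta_i\ge rB(\xi)-2\delta C(\xi)&&\text{for all }\xi\in\mathcal P.
\end{align*}
It is feasible when $r\le\rho$, with $z=z^*$ and $\theta_i=\psi(z^*(R_i))$. The second family of constraints need only be imposed at the vertices of $\mathcal P$, and it can be separated by solving a linear program over $\mathcal P$. So the ellipsoid method solves the system in polynomial time \cite{gls}.

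Take the largest multiple $r$ of $\delta$ in $[0,1]$ for which the system is feasible. Then $r\ge\rho-\delta$. Every solution has $\phi(z(R_i))\ge\theta_i-\delta$, which gives \eqref{e:solve}.
\end{proof}

The next lemma converts this into a guarantee against an actual rival. Its error terms are measured against $\OPT(T)$, which matters because $\OPT(T)$ can be exponentially small.

\begin{lem}\label{l:round}
Suppose the relaxation is $\rho$-answerable, and fix $T$. Suppose there are $\xi\in\mathcal P$ and a number $\Lambda$ such that
\begin{itemize}
\item[(i)] $C(\xi)\le\Lambda\le2n\cdot\OPT(T)$;
\item[(ii)] $B(\xi)\ge\OPT(T)-\delta\Lambda$;
\item[(iii)] $f(X,T)\ge\sum_{i:X\cap R_i\ne\emptyset}w_i(\xi)-\delta\Lambda$ for every $X\subseteq V$.
\end{itemize}
Then the draws in line 5 give $\E f(X,T)\ge(\rho-11n\delta)\OPT(T)$.
\end{lem}
\begin{proof}
Since $f\ge0$, we may assume $\rho\ge\delta$. The set $X$ meets $R_i$ with probability $1-(1-z(R_i)/k)^k\ge\phi(z(R_i))$. By (iii), \eqref{e:solve}, (i), and (ii),
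\begin{align*}
\E f(X,T)&\ge(\rho-\delta)B(\xi)-4\delta\Lambda\\
&\ge(\rho-\delta)\OPT(T)-5\delta\Lambda.
\end{align*}
Finally, use $\Lambda\le2n\cdot\OPT(T)$.
\end{proof}

We call the samples \emph{accurate} if, for every user, all the following probabilities are within $\delta$ of their frequencies in her $N$ samples. In the independent model, they are the numbers $x_u(S)$ for all $S$. In the first-arrival model, they are the probabilities that $S$ wins $u$ against $T$, for all $S$ and $T$. By Hoeffding's inequality, the samples are inaccurate with probability at most $2n4^ne^{-2N\delta^2}\le\delta$.

Suppose that the relaxation is $\rho$-answerable, and that accurate samples always provide the point $\xi$ of Lemma \ref{l:round}. Since $f\ge0$ and $12n\delta=\varepsilon$, Algorithm \ref{a:main} is then $(\rho-\varepsilon)$-oblivious. It remains to verify these two conditions in each model.

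\subsection{The Independent Model}
Let $R_{u1},\dots,R_{uN}$ be the sampled RR-sets of $u$. The polytope $\mathcal P$ has variables $s,t\in\mathbb{R}^V_{\ge0}$ and $a_{ui},\kappa_{ui},b_{uij}\in[0,1]$, for $u\in V$ and $1\le i,j\le N$. Its constraints are
\begin{align}
&s(V)\le k,\qquad t(V)\le k_r,\label{e:bud}\\
&a_{ui}+\kappa_{ui}\ge1-t(R_{ui}),\qquad \tfrac1N\textstyle\sum_i\kappa_{ui}\le\delta,\label{e:miss}\\
&b_{uij}\le s(R_{ui}),\qquad b_{uij}\le a_{uj}.\label{e:both}
\end{align}
Here $a_{uj}$ stands for the event that the rival misses sample $j$. The variable $b_{uij}$ stands for the event that this happens while the best response hits sample $i$. The variables $\kappa_{ui}$ absorb sampling error.

Put $\bar a_u=\frac1N\sum_ja_{uj}$. The reward of $R_{ui}$ and the benchmark are
\begin{equation}
w_{ui}=\frac{p(u)\bar a_u}{N},\qquad B=\sum_u\frac{p(u)}{N^2}\sum_{i,j}b_{uij}.
\end{equation}

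The best response and the rival act on different samples $i$ and $j$. The following inequality handles this by pairing the two orders of a pair of samples.

\begin{lem}\label{l:pair}
For $\lambda\in(0,1]$ and $a,a',\sigma,\sigma'\in[0,1]$,
\begin{multline}\label{e:pair}
a'\phi(\lambda(1+\sigma-a))+a\,\phi(\lambda(1+\sigma'-a'))\\
\ge\phi(\lambda)\big[\min\{\sigma,a'\}+\min\{\sigma',a\}\big].
\end{multline}
\end{lem}
\begin{proof}
Let $H(d)=(e^{\lambda d}-1)/(e^\lambda-1)$. This function is increasing and convex, with $H(0)=0$ and $H(1)=1$. We have
\[
\phi(\lambda(1-d))=\phi(\lambda)(1-H(d))
\]
and $\min\{\sigma,a'\}=a'-(a'-\sigma)^+$. So \eqref{e:pair} is equivalent to
\begin{multline}\label{e:pair2}
\big[a'H(a-\sigma)-(a'-\sigma)^+\big]\\
+\big[aH(a'-\sigma')-(a-\sigma')^+\big]\le0.
\end{multline}

We claim that the first bracket is at most $a'H(a-a')$. For $\sigma\ge a'$, this follows from monotonicity. On $[0,a']$ the bracket is convex in $\sigma$, so it remains to check $\sigma=0$. There the claim follows from
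\[
H(a)-H(a-a')\le H(a)-H(a-1)\le H(1)-H(0)=1.
\]
In the same way, the second bracket is at most $aH(a'-a)$.

By symmetry, assume $d=a-a'\ge0$. The sum of the two bounds is
\[
a'H(d)+aH(-d)=\frac{(1-e^{-\lambda d})(a'e^{\lambda d}-a)}{e^\lambda-1}.
\]
It is at most $0$, because $a'=a-d\le a(1-d)\le ae^{-\lambda d}$. This proves \eqref{e:pair2}.
\end{proof}

\begin{lem}\label{l:ans}
This relaxation is $\phi(\lambda)$-answerable.
\end{lem}
\begin{proof}
Given a point of $\mathcal P$, take $z=\lambda(s+t)$. By \eqref{e:bud}, $z\in\Delta$. Fix $u$ and put $\sigma_i=\min\{1,s(R_{ui})\}$. By \eqref{e:miss} and the Lipschitz property,
\[
\phi(z(R_{ui}))\ge\phi(\lambda(1+\sigma_i-a_{ui}))-\kappa_{ui}.
\]
Apply Lemma \ref{l:pair} to $(a_{ui},a_{uj},\sigma_i,\sigma_j)$ and average over all pairs $(i,j)$. This gives
\[
\frac{\bar a_u}{N}\sum_i\phi(\lambda(1+\sigma_i-a_{ui}))\ge\frac{\phi(\lambda)}{N^2}\sum_{i,j}\min\{\sigma_i,a_{uj}\}.
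\]
By \eqref{e:both}, each minimum is at least $b_{uij}$. Combine the two inequalities, multiply by $p(u)$, and sum over $u$. The terms $\kappa_{ui}$ cost at most $\delta\sum_up(u)\bar a_u=\delta C$.
\end{proof}

\begin{thm}\label{t:ind}
In the independent model under (A1) and (A2), Algorithm \ref{a:main} is $(1-e^{-k/(k+k_r)}-\varepsilon)$-oblivious. Its running time is polynomial in the input size and $1/\varepsilon$, and it reads neither $q$ nor $\Omega^r$.
\end{thm}
\begin{proof}
Suppose the samples are accurate. Fix $T$, and let $S$ attain $\OPT(T)$. Write $c(u)$ for the bracket in \eqref{e:f}. By (A1) and (A2),
\[
p(u)(1-x_u(T))\le c(u)\le p(u).
\]
Put $\theta_u=c(u)/p(u)$, or $\theta_u=1$ if $p(u)=0$. Let $m_{ui}$ be the indicator of $T\cap R_{ui}=\emptyset$, and let $\bar m_u$ be its mean over $i$. Accuracy gives $\theta_u\ge\bar m_u-\delta$.

Choose numbers $a_{ui}\in[0,1]$ with mean exactly $\theta_u$. If $\theta_u\ge\bar m_u$, choose them so that $a_{ui}\ge m_{ui}$ for all $i$. Otherwise choose them so that $a_{ui}\le m_{ui}$ for all $i$. In both cases, the numbers $\kappa_{ui}=(m_{ui}-a_{ui})^+$ have mean at most $\delta$.

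Let $s$ and $t$ be the indicator vectors of $S$ and $T$. Put $b_{uij}=a_{uj}$ if $S$ meets $R_{ui}$, and $b_{uij}=0$ otherwise. This defines a point $\xi\in\mathcal P$ with $w_{ui}=c(u)/N$.

Take $\Lambda=C(\xi)=\sum_uc(u)$. Seeding $u$ alone earns at least $c(u)$, so $\Lambda\le n\cdot\OPT(T)$. This is condition (i) of Lemma \ref{l:round}. Conditions (ii) and (iii) follow from accuracy and the identity $f(X,T)=\sum_uc(u)x_u(X)$. Together with Lemma \ref{l:ans}, this proves the theorem.
\end{proof}

\subsection{The First-Arrival Model}
A \emph{profile} is a finite sequence of pairs $(\pi_j,\omega_j)$ with $0\le\omega_j\le\pi_j$ and $\sum_j\pi_j=1$. One may read $\pi_j$ as the probability that the rival arrives at time $j$. Then $\omega_j$ is the probability that this happens and the best response arrives earlier. For $\alpha,\beta\ge0$, define
\begin{align}
&W_j=\sum_{i\le j}\omega_i,\qquad Y_j=\alpha W_j+\beta\sum_{i<j}\pi_i,\\
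&W=\sum_j\omega_j,\qquad \Gamma(\alpha,\beta)=\sum_j\pi_j\phi(Y_j).
\end{align}
The constant for this model is
\begin{equation}\label{e:rho}
\rho^*(h)=\max_{\substack{\alpha,\beta\ge0\\ \alpha+h\beta=1}}\ \inf_{\text{profiles with }W>0}\frac{\Gamma(\alpha,\beta)}{W}.
\end{equation}
The maximum is attained, since an infimum of continuous functions is upper semicontinuous. To evaluate it, put
\begin{equation}
\bar\phi(t)=\int_0^1\phi(tv)\,dv=1-\frac{1-e^{-t}}{t}.
\end{equation}

\begin{lem}\label{l:rho}
For every $h>0$, we have $\rho^*(h)\ge\bar\phi(2\lambda)$. For $h\ge1$, we have $\rho^*(h)=\phi(\beta^*)$, where $\beta^*$ is the unique root in $[0,\lambda]$ of
\begin{equation}\label{e:root}
\phi(\beta)=\bar\phi(1-(h-1)\beta).
\end{equation}
In particular, $\rho^*(1)=1/e$, and $\rho^*(h)\ge1/e$ for $h\le1$.
\end{lem}
\begin{proof}
We first show that the infimum in \eqref{e:rho} is at most
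\begin{equation}\label{e:min}
\min\{\phi(\beta),\bar\phi(\alpha+\beta)\},
\end{equation}
with equality when $\beta\le\alpha$.

The profile $(1-\eta,0),(\eta,\eta)$ has ratio tending to $\phi(\beta)$ as $\eta\to0$. The profile of $J$ pairs $(1/J,1/J)$ has ratio tending to $\bar\phi(\alpha+\beta)$ as $J\to\infty$. This proves the upper bound.

Now let $\beta\le\alpha$ and take any profile. Put
\begin{align*}
Y_j'&=Y_j+\beta\sum_{i\ge j}(\pi_i-\omega_i)\\
&=\beta(1-W)+\alpha W_j+\beta W_{j-1},
\end{align*}
where an empty sum is $0$. For every $i$,
\[
\beta\sum_{j\le i}\omega_je^{-Y_j}\le\sum_{j\le i}\alpha\omega_je^{-\alpha W_j}\le\phi(\alpha W_i)\le\phi(Y_i).
\]
Using concavity and exchanging the order of summation,
\begin{align*}
\sum_j\omega_j[\phi(Y_j')-\phi(Y_j)]&\le\sum_j\omega_je^{-Y_j}\beta\sum_{i\ge j}(\pi_i-\omega_i)\\
&\le\sum_i(\pi_i-\omega_i)\phi(Y_i).
\end{align*}
Hence $\Gamma\ge\sum_j\omega_j\phi(Y_j')$. Since $\beta\le\alpha$,
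\[
Y_j'\ge\beta(1-W)+(\alpha+\beta)\frac{W_{j-1}+W_j}{2}.
\]
Apply Jensen's inequality on each interval $[W_{j-1},W_j]$, and then use concavity once more:
\begin{align*}
\Gamma&\ge W\int_0^1\phi\big((1-W)\beta+W(\alpha+\beta)v\big)\,dv\\
&\ge W\big[(1-W)\phi(\beta)+W\bar\phi(\alpha+\beta)\big].
\end{align*}
This proves the claimed equality.

Jensen's inequality also gives $\bar\phi(2\lambda)\le\phi(\lambda)$. So the choice $\alpha=\beta=\lambda$ shows that $\rho^*(h)\ge\bar\phi(2\lambda)$.

Finally, let $h\ge1$. On the segment in \eqref{e:rho}, we have $\alpha+\beta=1-(h-1)\beta$. The left side of \eqref{e:root} is increasing in $\beta$, and the right side is nonincreasing. The left side is smaller at $0$ and at least as large at $\lambda$. So \eqref{e:min} is largest at the root $\beta^*\le\lambda$, and there $\beta\le\alpha$. For $h=1$, the value is $\bar\phi(1)=1/e$.
\end{proof}

\begin{thm}\label{t:first}
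In the first-arrival model, Algorithm \ref{a:main} is $(\rho^*(k_r/k)-\varepsilon)$-oblivious. Its running time is polynomial in the input size and $1/\varepsilon$.
\end{thm}
\begin{proof}
Consider a user $u$ and one of her sampled realizations $g$. For $0\le j\le n$, let $R_j=\{v:d_g(v,u)<j\}$. Let $D(T)=\min\{d_g(T,u),n\}$. The sets $R_j$ are nested, with $R_0=\emptyset$, and they have two properties:
\begin{itemize}
\item[(P1)] $S$ wins $u$ against $T$ exactly when $S$ meets $R_{D(T)}$;
\item[(P2)] if $D(T)<j$, then $T$ meets $R_j$.
\end{itemize}

The polytope has variables $s,t\ge0$ satisfying \eqref{e:bud}. For each user and each sample, it also has a profile $(\pi_j,\omega_j)_{j=0}^n$ with
\begin{equation}\label{e:chain}
\sum_{i\le j}\omega_i\le s(R_j),\qquad\sum_{i<j}\pi_i\le t(R_j)
\end{equation}
for all $j$. The reward of $R_j$ is $p(u)\pi_j/N$ for $j\ge1$. The sample contributes $p(u)W/N$ to $B$.

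Let $(\alpha,\beta)$ attain the maximum in \eqref{e:rho}. Given a point of $\mathcal P$, the vector $z=\alpha s+\beta t$ lies in $\Delta$. By \eqref{e:chain}, $z(R_j)\ge Y_j$ for every $j$. Each sample therefore contributes at least $p(u)\rho^*(h)W/N$ to $F$. So the relaxation is $\rho^*(h)$-answerable.

Now suppose the samples are accurate. Fix $T$, and let $S$ attain $\OPT(T)$. Let $s$ and $t$ be their indicator vectors. In each sample, set $\pi_{D(T)}=1$, and set $\omega_{D(T)}=1$ if $S$ wins. All other entries are $0$. Properties (P1) and (P2) give \eqref{e:chain}.

Take $\Lambda=C(\xi)=\sum_{u\notin T}p(u)$. Seeding a user $u\notin T$ wins her, so $\Lambda\le n\cdot\OPT(T)$. A user in $T$ is never won and causes no sampling error. Hence accuracy and (P1) give conditions (ii) and (iii) of Lemma \ref{l:round}.
\end{proof}

\begin{rem}
The same guarantee holds in the two-player continuous-time model of \cite{bks}. There the live edges have exponential delays, and a node seeded by both players is assigned by a fair coin. Let $R_j$ consist of the $j$ nodes from which $u$ is reached soonest, or all nodes that reach $u$ if there are fewer. Let $D(T)$ be the number of nodes ahead of the first node of $T$, plus one if that node's coin favors us. Put $D(T)=n$ if $T$ does not reach $u$. Then (P1) and (P2) hold. Seeding $u$ earns at least $p(u)/2$, so Lemma \ref{l:round} applies with $\Lambda=\sum_up(u)$. We prove optimality only for the model of Sec. III.
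\end{rem}

\section{Hardness of Approximation}
\subsection{Hard Coverage Instances}
We use Feige's theorem \cite{feige} in the form given by Feige, Lov\'asz, and Tetali \cite{flt}.

\begin{lem}[\cite{feige,flt}]\label{l:feige}
Fix $\gamma>0$. A CNF formula can be mapped in polynomial time to an integer $K$ and a set system in which every set contains a $1/K$ fraction of the elements, with the following properties. If the formula is satisfiable, some $K$ sets partition the elements. Otherwise, for every $x$, any $x$ sets cover at most a fraction $\phi(x/K)+\gamma$ of the elements.
\end{lem}

The bound in \cite{flt} reads $1-(1-1/K)^x+\gamma$ for $x\le c_0K$, where $c_0$ is any constant. The form above follows by decreasing $\gamma$ and taking $c_0$ and $K$ large. Instances with bounded $K$ can be decided by enumeration.

We call such a set system a \emph{level} of size $K$, and we call a partition by $K$ sets a \emph{perfect cover}. By concavity of $\phi$, a disjoint union of $c$ copies is a level of size $cK$. So, for fixed rational $h$, any constant number of levels can be brought to sizes $k$ or $k_r=hk$, as we choose.

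In our networks, each set of each level is a node. A seed set is \emph{certifying} if, in some level, the $x$ sets that it contains cover more than a fraction $\phi(x/K)+\gamma$. This can be checked in polynomial time, and it proves that the formula of that level is satisfiable.

Users will be tuples with one element from each of $L$ levels. Suppose that a non-certifying seed set contains $\theta_iK_i$ sets of the $i$th level, which has size $K_i$. The uncovered fractions of the levels multiply. So the fraction of tuples with a covered entry is at most
\begin{equation}\label{e:prod}
1-\prod_{i=1}^L(e^{-\theta_i}-\gamma)^+\le\phi\Big(\sum_i\theta_i\Big)+L\gamma.
\end{equation}

\subsection{The Independent Model}
A secure algorithm need not reveal $\val$, so hardness of estimating $\val$ is not enough. Instead, we hide which class of users the rival will leave uncovered. Unless the algorithm beats Lemma \ref{l:feige}, it has to neglect some class, and this reveals that the neglected class is not the hidden one.

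\begin{thm}\label{t:hard1}
Fix a rational $h>0$ and $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm is $(\phi(\lambda)+\varepsilon)$-secure in the independent model on instances with $k_r=hk$. This holds even if $q=0$ and all edge probabilities are $1$. Consequently, no such algorithm is $(\phi(\lambda)+\varepsilon)$-oblivious.
\end{thm}
\begin{proof}
We may assume that $\varepsilon\le1/3$ is rational. Put $\eta=\varepsilon/10$ and $\mu=\min\{1,1/h\}$. Fix an integer $J\ge1/\eta$ with
\begin{equation}\label{e:J}
\eta\mu^2(J-4-h)\ge3,
\end{equation}
and put $\gamma=\eta/(J+2)$. Suppose that such an algorithm exists. By \cite{vv}, it suffices to decide, with one-sided error, the satisfiability of a formula $\Phi$ that has at most one satisfying assignment.

\emph{The network.} Take $J+1$ distinct prefixes of assignments, all of the same length and numbered $0,\dots,J$. Let $\Phi_j$ be $\Phi$ with prefix $j$ imposed. Build levels $A_0,\dots,A_J$ of size $k$ from $\Phi$. For each $j$, build a level $B_j$ of size $k_r$ from $\Phi_j$.

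There are $J+1$ classes of users.
\begin{itemize}
\item Class $0$ consists of the elements of $A_0$. Its total weight is $m_0=\eta$.
\item For $i\ge1$, class $i$ consists of the tuples with one element of $A_i$ and one element of each $B_j$ with $j\ne i$. Its total weight is $m_i=1$.
\end{itemize}
Duplicate the users so that every class has at least $\max\{k,k_r\}/\gamma$ of them, and divide its weight equally among them. A set node has weight $0$ and has an edge to every user with an entry in that set.

Let $\cov_i(X)$ be the fraction of class $i$ that $X$ reaches. Every certifying set proves that $\Phi$ is satisfiable.

\emph{Step 1: a non-certifying set neglects some class.} Let $X$ be non-certifying with $|X|\le k$. Suppose it has $\alpha_ik$ nodes in $A_i$ and $\beta k_r$ nodes in the levels $B_j$ together. Then $\sum_i\alpha_i+h\beta\le1$.

Users seeded directly form at most a fraction $\gamma$ of each class. So \eqref{e:prod} gives $\cov_0(X)\le\phi(\alpha_0)+\eta$ and $\cov_i(X)\le\phi(\alpha_i+\beta)+\eta$ for $i\ge1$. Since $1-\lambda=\lambda h$, concavity yields
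\begin{multline}\label{e:neglect}
\lambda\,\cov_0(X)+\frac{1-\lambda}{J}\sum_{i=1}^J\cov_i(X)\\
\le\phi\Big(\lambda(\alpha_0+h\beta)+\frac1J\Big)+\eta\le\phi(\lambda)+2\eta.
\end{multline}

\emph{Step 2: the value is large.} Suppose $\Phi$ is satisfiable and its solution extends prefix $j$. Then $B_j$ and all the levels $A_i$ have perfect covers. The other levels $B_i$ come from unsatisfiable formulas. We show that $\val\ge(1-\eta)m_j$.

With probability $1-\eta$, play a perfect cover of $A_j$. This reaches all of class $j$. With probability $\eta$, play $\min\{k,k_r\}$ random members of a perfect cover of $B_j$. This reaches each user of a class $i\notin\{0,j\}$ with probability $\mu$.

Suppose the rival has $\tau k_r$ seeds outside $B_j$. Nodes of $B_j$ do not reach class $j$, and any other node reaches at most a fraction $1/\min\{k,k_r\}$ of it. So the rival reaches at most a fraction $\tau/\mu$ of class $j$.

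Now consider the classes $i\notin\{0,j\}$, of which there are at least $J-1$. We have four bounds.
\begin{itemize}
\item The rival leaves at least a fraction $\tau$ of the elements of $B_j$ uncovered.
\item The product of the uncovered fractions of the other $B$-levels is at least $1/e-J\gamma\ge1/3$.
\item The covered fractions of the levels $A_i$ sum to at most $h$.
\item The users of these classes whom the rival seeds directly have total weight at most $\tau$.
\end{itemize}
Hence the rival leaves weight at least $\tau(J-1-h)/3-\tau$ unreached in these classes. By \eqref{e:J}, our expected benefit is at least
\[
(1-\eta)m_j\Big(1-\frac\tau\mu\Big)+\eta\mu\tau\,\frac{J-4-h}{3}\ge(1-\eta)m_j.
\]

\emph{Step 3: the algorithm cannot neglect class $j$.} In the setting of Step 2, let $T$ be a perfect cover of $B_j$. It reaches every user outside classes $0$ and $j$. Hence $f(X,T)\le m_j(\cov_j(X)+\eta)$, and the output $X$ of the algorithm satisfies
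\begin{equation}\label{e:must}
\E\,\cov_j(X)\ge(\phi(\lambda)+\varepsilon)(1-\eta)-\eta\ge\phi(\lambda)+8\eta.
\end{equation}

\emph{Step 4: discarding a prefix.} Given any $J+1$ prefixes as above, run the algorithm polynomially many times on their network. If some output is certifying, accept $\Phi$. Otherwise, by \eqref{e:neglect}, some class has average coverage at most $\phi(\lambda)+2\eta$ over the runs. Discard the prefix with that index. By \eqref{e:must} and Hoeffding's inequality, a prefix of the solution is discarded with only exponentially small probability.

Start with a list containing the empty prefix. In each round, extend every prefix by one bit in both ways. While the list has more than $J$ prefixes, apply the discarding step to any $J+1$ of them. After the last round, test the remaining assignments, and accept if one of them satisfies $\Phi$.

This takes polynomial time and never accepts an unsatisfiable formula. It accepts a uniquely satisfiable formula with high probability.
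\end{proof}

\subsection{The First-Arrival Model}
Here we show that the worst profiles in \eqref{e:rho} can be realized by hard networks.

\begin{thm}\label{t:hard2}
Fix a rational $h>0$ and $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm is $(\rho^*(h)+\varepsilon)$-oblivious in the first-arrival model on instances with $k_r=hk$. This holds even if all edge probabilities are $1$.
\end{thm}
\begin{proof}
\emph{Choice of profiles.} Write $\rho^*=\rho^*(h)$. At each point $(\alpha,\beta)$ of the segment in \eqref{e:rho}, some profile with rational entries has $\Gamma<(\rho^*+\varepsilon/2)W$. By continuity and compactness, finitely many profiles suffice for the whole segment.

Each $\Gamma$ is concave in $(\alpha,\beta)$. The minimax theorem and continuity therefore give a rational probability vector $(\nu_P)$ on these profiles such that
\begin{equation}\label{e:mix}
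\sum_P\nu_P\Gamma_P(\alpha,\beta)<(\rho^*+\varepsilon/2)\overline W,\qquad\overline W=\sum_P\nu_PW_P.
\end{equation}
In particular, $\overline W>0$. By monotonicity, \eqref{e:mix} holds for all $\alpha,\beta\ge0$ with $\alpha+h\beta\le1$.

Let $J$ be a common denominator of the entries of these profiles. Represent each profile by $J$ slots, indexed by $\mathbb Z_J$. For each index $j\ge0$ of the profile, $J\pi_j$ slots have \emph{position} $j$, and $J\omega_j$ of these are \emph{good}. Choose $\gamma$ with $(2J+1)\gamma\le\varepsilon\overline W/4$. All these choices depend only on $h$ and $\varepsilon$.

\emph{The network.} From a formula $\Phi$, build levels $A_r$ of size $k$ and $B_r$ of size $k_r$, for $r\in\mathbb Z_J$. For each profile $P$ and each shift $d\in\mathbb Z_J$, create a class of users of total weight $\nu_P/J$, divided equally. Its users are the tuples with one element from each of the $2J$ levels. Duplicate them so that the class has at least $k/\gamma$ users.

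Consider a user of class $(P,d)$, and let slot $r+d$ of $P$ have position $j$.
\begin{itemize}
\item Each set of $B_r$ that contains her entry has a path of length $2j+2$ to her.
\item If the slot is good, each set of $A_r$ that contains her entry has a path of length $2j+1$ to her.
\end{itemize}
All paths have private interior nodes, and only users have positive weight. The total weight is $1$.

Suppose $\Phi$ is satisfiable. Let $S_r$ and $T_r$ be perfect covers of $A_r$ and $B_r$. Against $T_r$, the set $S_r$ wins all of class $(P,d)$ whenever slot $r+d$ is good. Hence $\OPT(T_r)\ge\overline W$ for every $r$.

\emph{Non-certifying sets.} Let $X$ be non-certifying with $|X|\le k$. Suppose it has $\alpha_rk$ nodes in $A_r$ and $\beta_rk_r$ nodes in $B_r$. Put $\alpha=\sum_r\alpha_r$ and $\beta=\sum_r\beta_r$, so that $\alpha+h\beta\le1$.

Fix $P$, $d$, and $r$, and let slot $r+d$ have position $j$. In class $(P,d)$, a level $B_{r'}$ arrives before $T_r$ exactly when slot $r'+d$ has position less than $j$. A level $A_{r'}$ does so exactly when that slot is good and has position at most $j$. Let $\theta$ be the sum of the numbers $\beta_{r'}$ and $\alpha_{r'}$ over these levels.

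A node that is not a set node reaches at most one user. So, by \eqref{e:prod}, $X$ wins at most a fraction $\phi(\theta)+(2J+1)\gamma$ of this class against $T_r$.

Now let $r$ and $d$ be independent and uniform, and condition on the slot $r+d$. The shift $d$ is still uniform, so the index of the levels placed in any given slot is uniform. Hence $\theta$ has conditional mean $Y_j$. Jensen's inequality and \eqref{e:mix} give
\begin{align*}
\frac1J\sum_rf(X,T_r)&\le\sum_P\nu_P\Gamma_P(\alpha,\beta)+(2J+1)\gamma\\
&\le(\rho^*+3\varepsilon/4)\overline W.
\end{align*}

For the output of a $(\rho^*+\varepsilon)$-oblivious algorithm, the left side has expectation at least $(\rho^*+\varepsilon)\overline W$. It never exceeds $1$. So, when $\Phi$ is satisfiable, the output is certifying with probability at least $\varepsilon\overline W/4$. When $\Phi$ is unsatisfiable, no set is certifying. This puts satisfiability in RP.
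\end{proof}

\section{Conclusions}
A promoter who knows only the rival's budget can earn a fixed fraction of the best response to every rival seed set. Unless $\mathrm{NP}=\mathrm{RP}$, the optimal polynomial-time fraction is $1-e^{-k/(k+k_r)}$ for independent cascades under (A1) and (A2). Under the same complexity assumption, it is $\rho^*(k_r/k)$ for first arrival with ties going to the rival. In both cases it suffices to compute one distribution on the users and to draw the seeds from it independently.

For independent cascades, the same constant is optimal for approximating the max-min value. For first arrival, we have shown that a fraction $\rho^*-\varepsilon$ of that value can be secured, but not that this is the best possible fraction of it. Our algorithms rely on large linear programs, and we report no experiments. Reaching the same guarantees with the running time of practical RR-set algorithms remains open.

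\end{document}
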